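\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\WS}{\textit{WalkSAT}}
\DeclareMathOperator{\rank}{rank}

\title{Annihilating Random Walks on Hypertrees and the Dynamical Transition of \WS{} on Random $k$-XOR-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed $k\ge 3$ and every density $\alpha$ below the satisfiability threshold, we characterize when $\mathit{WalkSAT}$ (without greedy moves) needs exponential time on random $k$-XOR-SAT. This happens if and only if an annihilating random walk survives on the Poisson hypertree. If the walk dies out, then linearly many flips satisfy all but an arbitrarily small fraction of the equations, and a solution is found in expected time $e^{o(n)}$.

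The walk survives when $\alpha>\frac{k+1}{k(k-2)}$, and everywhere between the $2$-core and satisfiability thresholds. It dies out when $\alpha\le(1-\varepsilon)/k$ and $k$ is large. So the transition from subexponential to exponential time occurs at density $(1+o_k(1))/k$, the location predicted in statistical physics. The particle system is not monotone, and the proof of the characterization uses its linearity over $\F_2$ instead.
\end{abstract}

\section{Introduction}

An interacting particle system with an absorbing state may survive or die out on an infinite graph. On a large finite graph one expects these two phases to reappear as long and short absorption times. Local search algorithms are systems of this kind: the particles are the violated constraints, and absorption means that a solution has been found. Istrate, Bonchi\c{s} and Marin \cite{IBM} made this precise for \WS{} \cite{Pa} on $k$-XOR-SAT, where the violated equations perform an \textit{annihilating random walk on a hypergraph}. They bounded the running time under worst-case drift conditions, and asked for lower bounds in terms of the hypergraph on which the particles move.

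In this paper we consider random instances. Semerjian and Monasson \cite{SM} and Barthel, Hartmann and Weigt \cite{BHW} observed that \WS{} has a \textit{dynamical transition} on them. Above a certain density the fraction of violated equations settles on a positive plateau, and the running time becomes exponential. Simulations put this density near $0.33$ for $k=3$, and a mean-field approximation gives $1/k$. Both values lie well below the density at which the solutions split into clusters \cite{MRZ}.

Rigorous work has mostly concerned random $k$-SAT. There \WS{} runs in linear time below the satisfiability threshold when $k=2$ \cite{B+}, and up to density $1.63$ when $k=3$ \cite{ABS}. For large $k$ it is linear up to $2^k/(25k)$ \cite{CF} and exponential above $C2^k\ln^2k/k$ \cite{CHH}. For random $k$-XOR-SAT there are lower bounds for sequential local algorithms \cite{Yu}, a class that does not include \WS. We know of no previous rigorous determination of the dynamical transition in this model.

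We prove that, for every $k\geq 3$ and every density below the satisfiability threshold, \textbf{\WS{} needs exponential time exactly when the annihilating random walk survives on the local limit of the formula}. We also show that for large $k$ the transition is at $(1+o_k(1))/k$. In the extinction phase our bound on the time to reach an exact solution is $e^{o(n)}$, which is weaker than the predicted linear bound.

Results of this type are known for the contact process on random regular graphs \cite{LS,MV}, and both phases of that process are known to exist on sparse random graphs with Poisson degrees \cite{BNNS}. Those proofs use monotonicity. It fails here, since one cluster of particles can cancel another. Our main technical contribution is a way to pass \textbf{from bare survival on the tree, with no quantitative assumption, to an exponential lifetime on the finite instance}.

The plan of the paper is as follows. Section~\ref{sec:ps} states the problem and Section~\ref{sec:prelim} collects the prerequisites. The main results (Theorems~\ref{thm:main} and~\ref{thm:where}) are in Section~\ref{sec:results}. Section~\ref{sec:pf1} uses duality to reduce Theorem~\ref{thm:main} to a statement about particle systems, which is proved in Section~\ref{sec:pf3}. Section~\ref{sec:pf2} locates the transition. Four auxiliary lemmas are proved in the Appendix.

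\section{Problem Statement}\label{sec:ps}

\begin{definition}
Fix $k\ge3$ and $\alpha>0$. A \textit{random instance $\Phi$ of $k$-XOR-SAT} is a system $Ax=r$ over $\F_2$ with $n$ variables and $m=\lfloor\alpha n\rfloor$ independent equations. Each equation has a uniformly random set of $k$ variables and a uniformly random right-hand side. We write $\lambda=k\alpha$.
\end{definition}

We write \textit{whp} for ``with probability tending to $1$ over the choice of $\Phi$, as $n\to\infty$''. There is a threshold $\alpha_s(k)$ such that $\Phi$ is whp satisfiable for $\alpha<\alpha_s$ and whp unsatisfiable for $\alpha>\alpha_s$ \cite{DM,PS}. We study the following algorithm.

\begin{center}
\fbox{\parbox{0.8\textwidth}{
\textbf{Algorithm \WS$(\Phi)$}\\
Draw an assignment uniformly at random.\\
Repeat until all equations hold:\\
\hspace*{6mm}choose a violated equation uniformly at random;\\
\hspace*{6mm}flip one of its $k$ variables, chosen uniformly at random.}}
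\end{center}

Let $T$ be the number of flips. Our question is: \textbf{for which densities $\alpha<\alpha_s$ is $T$ exponential in $n$?} These instances have exponentially many solutions, so a drift away from any one of them does not give a lower bound.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The hypertree.}
The \textit{factor graph} $G$ joins each equation to its variables. Distances are measured in $G$. The \textit{Poisson hypertree} $\T$ is the random factor graph grown from a root variable as follows. Every variable has an independent Poisson$(\lambda)$ number of child equations, and every equation has $k-1$ child variables. The tree $\T^*$ consists of a root equation joined to the roots of $k$ independent copies of $\T$. We use three standard facts \cite{AL,vdH}.
\begin{itemize}
\item[-] \textit{Local convergence.} The empirical distribution of the radius-$R$ balls around the variables (equations) of $G$ converges in probability to the law of the ball around the root of $\T$ (of $\T^*$).
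\item[-] \textit{Mass transport.} The limit is unimodular. In particular, if with positive probability some vertex of $\T$ has a given isomorphism-invariant property, then the root of $\T$ or $\T^*$, according to its type, has it with positive probability.
\item[-] \textit{Repetition.} If $\T$ is infinite, then almost surely every given event of positive probability for a descendant subtree occurs at infinitely many places.
\end{itemize}

\paragraph{Annihilating random walks.}
We use a continuous-time form of the process of \cite{IBM}, in which all incidences are updated at the same rate.

\begin{definition}
Call the two classes of a locally finite bipartite graph \textit{sites} and \textit{switches}. A configuration is a vector $s$ over $\F_2$ indexed by the sites, and site $a$ is \textit{occupied} if $s(a)=1$. Let $\partial w$ be the indicator vector of the neighbors of switch $w$. Every edge carries an independent Poisson clock of rate $1$. In the \textit{annihilating random walk}, a ring on the edge $(a,w)$ acts by
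\[
s\ \longmapsto\ s+s(a)\,\partial w .
\]
If $a$ was occupied, we say that $w$ is \textit{used}. The \textit{walk from $w$} starts at $\partial w$. It \textit{survives} if it never reaches $0$.
\end{definition}

Given the clocks, the evolution is linear in $s$. A factor graph carries two such walks. In the \textit{equation walk} the sites are the equations, and in the \textit{variable walk} they are the variables. We write $B$ for the site--switch incidence matrix, so $B=A$ and $B=A^{\mathsf T}$ respectively.

\begin{definition}
$\theta(\alpha)$ is the probability that the equation walk from the root of $\T$ survives. $\theta^*(\alpha)$ is the probability that the variable walk from the root of $\T^*$ survives. Both are averaged over the tree.
\end{definition}

A \textit{chain} is a sequence of sites $a_0,a_1,\dots$ such that $a_i$ and $a_{i+1}$ have a common neighbor $w_i$, and the edges $(a_i,w_i)$ ring at increasing times. Influence travels only along chains.

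\begin{lemma}\label{lem:speed}
For either walk on $\T$ or $\T^*$, almost surely:
\begin{itemize}
\item[(a).] In a bounded time interval, each site is joined by chains, in either direction, to finitely many sites.
\item[(b).] If the walk from a switch survives, then it uses infinitely many switches.
\end{itemize}
\end{lemma}

By (a), local convergence also applies to events that concern the walk from a switch up to a fixed time.

\begin{lemma}\label{lem:conc}
For all $R,t,\varepsilon>0$ there is $\gamma>0$ such that whp the following holds for either walk on $G$. Let the initial configuration be arbitrary and deterministic, or equal to $Bx$ with $x$ uniform. For each vertex $z$ let $F_z\in[0,1]$ be a function of the trajectory during $[0,t]$ within distance $R$ of $z$. Then $\sum_zF_z$ is within $\varepsilon n$ of its mean with probability at least $1-e^{-\gamma n}$.
\end{lemma}

A \textit{branch} at a variable $h$ is an edge $(h,c)$. In a tree we identify it with the subtree beyond that edge. Given a set $X$ of variables, a branch at $h\in X$ is \textit{$\ell$-linked} if it is the first edge of a path of length at most $\ell$ from $h$ to another variable of $X$.

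\begin{lemma}\label{lem:links}
For every $\ell$ there is $\delta>0$ such that whp every set $X$ of at most $\delta n$ variables has at most $3|X|$ $\ell$-linked branches.
\end{lemma}

\paragraph{Peeling.}
A round of \textit{peeling} deletes all equations that contain a variable of current degree one. Let $\Phi_J$ be the system left after $J$ rounds. Every solution of $\Phi_J$ extends to a solution of $\Phi$. Put
\[
p_0=1,\qquad p_{j+1}=(1-e^{-\lambda p_j})^{k-1},\qquad \mu=\lambda\lim_j p_j .
\]
The following facts are standard \cite{DM,MRZ,Mo,PS}. The root of $\T^*$ is left after $J$ rounds with probability at most $p_J$. We have $\mu>0$ if and only if $\alpha\ge\alpha_c(k)$, the \textit{$2$-core threshold}. For $\alpha<\alpha_c$, peeling whp deletes every equation. As $n\to\infty$ and then $J\to\infty$, the number of variables occurring in $\Phi_J$ minus its number of equations, divided by $n$, tends in probability to
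\begin{equation}\label{eq:sigma}
\Sigma=1-(1+\mu)e^{-\mu}-\frac{\mu(1-e^{-\mu})}{k},
\end{equation}
and $\Sigma>0$ for $\alpha_c\le\alpha<\alpha_s$.

\begin{lemma}\label{lem:preimage}
Let $\alpha<\alpha_c$. For every $\eta>0$ there is $\varepsilon>0$ such that whp every vector of weight at most $\varepsilon n$ equals $Ax$ for some $x$ of weight at most $\eta n$.
\end{lemma}

\section{The Dynamical Transition}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $k\ge3$ and $0<\alpha<\alpha_s(k)$. Then $\theta(\alpha)>0$ if and only if $\theta^*(\alpha)>0$, and the following statements hold.
\begin{itemize}
\item[(i).] Suppose $\theta(\alpha)>0$. Then there is $\gamma>0$ such that whp
\[
\Pr[\,T\le e^{\gamma n}\mid\Phi\,]\le e^{-\gamma n}.
\]
\item[(ii).] Suppose $\theta(\alpha)=0$. Then for every $\varepsilon>0$ there is $C$ such that whp the following holds for every initial assignment. With probability $1-o(1)$, \WS{} reaches within $Cn$ flips an assignment that violates at most $\varepsilon n$ equations. Moreover,
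\[
\E[\,T\mid\Phi\,]\le e^{\varepsilon n}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:where}
Let $k\ge3$.
\begin{itemize}
\item[(a).] If $\alpha>\dfrac{k+1}{k(k-2)}$ then $\theta(\alpha)>0$.
\item[(b).] If $\alpha_c(k)\le\alpha<\alpha_s(k)$ then $\theta(\alpha)>0$.
\item[(c).] For every $\varepsilon\in(0,1)$ there is $k_0$ such that $\theta(\alpha)=0$ whenever $k\ge k_0$ and $\alpha\le(1-\varepsilon)/k$.
\end{itemize}
\end{theorem}

\begin{example}
For $k=3$ we have $\alpha_c\approx0.818$ and $\alpha_s\approx0.918$, and \WS{} is exponential between these values. For $k=4$ it is exponential for $5/8<\alpha<\alpha_s$, although peeling solves the instance in linear time up to $\alpha_c\approx0.772$. For large $k$ the transition is at $(1+o_k(1))/k$, a factor of about $\ln k$ below $\alpha_c$.
\end{example}

We add three comments.
\begin{itemize}
\item[-] The two cases of Theorem~\ref{thm:main} are exhaustive. Critical densities are included.
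\item[-] In case (i), subexponentially many restarts do not help. Case (ii) does not use restarts.
\item[-] We do not prove that, for fixed $k$, the densities with $\theta(\alpha)>0$ form an interval. For large $k$, Theorem~\ref{thm:where} confines every change of phase to a window of relative width $o_k(1)$ around $1/k$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:pf1}

\subsection{\WS{} and the duality between the two walks}

Add a fixed solution of $\Phi$ to the current assignment and call the result $x$. Then $s=Ax$ indicates the violated equations. Let each pair consisting of a violated equation and one of its variables cause a flip at rate $1$. The sequence of flips is that of \WS, and $s$ performs the equation walk, as observed in \cite{IBM}. While $s\neq0$, flips occur at a rate between $k$ and $km$.

Let $M_t$ be the matrix whose column $v$ is the equation walk from $v$ at time $t$, with all columns using the same clocks. Define $M_t^*$ in the same way for the variable walk. The next lemma is a matrix form of cancellative duality \cite{Gr}. In \cite{IBM} this duality is expressed through a voter model.

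\begin{lemma}\label{lem:dual}
$M_t^{\mathsf T}$ and $M_t^*$ have the same law. For either walk started at $Bx$ with $x$ uniform,
\begin{equation}\label{eq:rank}
\Pr[s_t=0]=\E\,2^{-\rank M_t}.
\end{equation}
\end{lemma}

\begin{proof}
A ring on the edge between equation $c$ and variable $v$ acts on $s$ by $Q=I+Ae_ve_c^{\mathsf T}$ and on $x$ by $P=I+e_ve_c^{\mathsf T}A$. We have $QA=AP$. The transpose $P^{\mathsf T}=I+A^{\mathsf T}e_ce_v^{\mathsf T}$ is the action of the same ring on the variable walk. If there are $N$ rings up to time $t$, then
\[
M_t=Q_N\cdots Q_1A=AP_N\cdots P_1,\qquad M_t^{\mathsf T}=P_1^{\mathsf T}\cdots P_N^{\mathsf T}A^{\mathsf T}.
\]
Reversing the order of the rings preserves their law, which proves the first claim. The second follows because $s_t$ equals $M_tx$ or $M_t^*x$.
\end{proof}

\begin{remark}
From a uniform start, an equation is violated at time $t$ with probability $1/2$ if its row of $M_t$ is nonzero, and with probability $0$ otherwise. By Lemmas~\ref{lem:conc} and~\ref{lem:dual}, the fraction of violated equations tends to $\theta^*(\alpha)/2$ as $n\to\infty$ and then $t\to\infty$. This identifies the height of the plateau seen in \cite{BHW,SM}.
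\end{remark}

The main step is the following result, which we need for both walks.

\begin{theorem}\label{thm:walk}
Let $k\ge3$ and $\alpha>0$, and fix one of the two walks. Suppose that its survival probability ($\theta$ or $\theta^*$) is positive. Then there is $\gamma>0$ such that whp this walk on $G$, started at $Bx$ with $x$ uniform, is nonzero at time $e^{\gamma n}$ with probability at least $1-e^{-\gamma n}$.
\end{theorem}

\subsection{Deducing Theorem~\ref{thm:main}}

Suppose $\theta>0$. By Theorem~\ref{thm:walk} and \eqref{eq:rank}, whp $\E\,2^{-\rank M_t}\le e^{-\gamma n}$ for every fixed $t$, with $\gamma$ independent of $t$. Suppose also that $\theta^*=0$. For any $\varepsilon>0$ and a large enough $t$, the expected number of nonzero rows of $M_t$ is then whp at most $\varepsilon n/2$. By Markov's inequality $\E\,2^{-\rank M_t}\ge2^{-\varepsilon n-1}$, a contradiction for small $\varepsilon$. The same argument with the walks exchanged shows that $\theta^*>0$ implies $\theta>0$.

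Statement (i) follows from Theorem~\ref{thm:walk}, with a smaller $\gamma$, since flips occur at rate at least $k$ until a solution is found.

For (ii), we have $\theta^*=0$. Choose $t$ so that whp the expected number of nonzero rows of $M_t$ is at most $\varepsilon n/2$. This number bounds the weight of $M_tx$ for every $x$. By Lemma~\ref{lem:conc}, from any initial assignment at most $\varepsilon n$ equations are violated at time $t$, with probability $1-o(1)$. With probability $1-o(1)$ there are at most $2kmt$ flips by then. This proves the first assertion.

By Theorem~\ref{thm:where}(b), whose proof does not use Theorem~\ref{thm:main}, we have $\alpha<\alpha_c$. Fix $\eta>0$. By the first assertion and Lemma~\ref{lem:preimage}, from any assignment \WS{} comes within Hamming distance $\eta n$ of a solution in $O(n)$ flips, with probability at least $1/2$. Every violated equation contains a variable that disagrees with this solution. So with probability at least $k^{-\eta n}$ the algorithm stops within $\eta n$ more flips. Repeating the argument after each failure gives $\E[T\mid\Phi]=O(nk^{\eta n})$. Since $\eta$ is arbitrary, (ii) follows. \qed

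\section{Proof of Theorem~\ref{thm:walk}}\label{sec:pf3}

The proof has three steps.
\begin{itemize}
\item[-] Next to an occupied site, the clocks add $\partial w$ to the configuration according to a fair coin. By linearity, the other particles cannot cancel the walk from $w$ for both outcomes of the coin (Section~\ref{sec:coin}).
\item[-] Survival on the tree yields a \textit{relay}, a structure in which activity around a variable is passed on in many directions, at a cost per direction that does not grow with their number. The construction depends on whether the walk keeps returning (Section~\ref{sec:rec}) or escapes (Section~\ref{sec:trans}).
\item[-] On $G$, Lemma~\ref{lem:links} prevents these directions from all leading into a small set. So a linear amount of activity reproduces itself, except with exponentially small probability (Section~\ref{sec:finite}).
\end{itemize}

\subsection{Ports and relays}\label{sec:coin}

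A \textit{port} is an adjacent pair $(a,w)$ of a site and a switch. Its \textit{size} is the number of edges incident to a neighbor of $a$ or to a neighbor of $w$. Randomizing a parity with one isolated ring is a familiar device for cancellative systems; see \cite{BDD}.

\begin{lemma}\label{lem:coin}
Let $(a,w)$ be a port of size at most $\Delta$ in $G$, with $a$ occupied at time $0$. There is an event of probability at least $2e^{-\Delta}$, given which $s_1=s'+\xi\,\partial w$, where $\xi$ is a fair bit independent of $s'$.
\end{lemma}

\begin{proof}
Let $N$ be the size of the port. Consider the event that none of its $N$ edges rings during $[0,1]$, except for at most one ring on $(a,w)$. Let $\xi$ indicate that ring. Each value of $\xi$ contributes probability $e^{-N}$, independently of all other clocks. The site $a$ stays occupied until the ring, so the ring adds $\partial w$. No other ring reads a neighbor of $w$, so this difference is unchanged at time $1$.
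\end{proof}

Suppose that every branch has been given a finite, possibly empty, set of ports. A branch is \textit{lit} in a configuration if the site of one of its ports is occupied. A variable is \textit{$j$-active} if at least $j$ of its branches are lit. A site occupied in $u$ is occupied in $s$ or in $s+u$. Hence
\begin{equation}\label{eq:half}
\text{if $h$ is $2L$-active in $u$, then for every $s$ it is $L$-active in $s$ or in $s+u$.}
\end{equation}

\begin{definition}
A \textit{relay} with parameters $(\Delta,q,L,\ell)$ is a measurable, isomorphism-invariant rule that gives each branch of the unrooted tree $\T$ a finite set of ports of size at most $\Delta$, such that:
\begin{itemize}
\item[(a).] With positive probability some branch has a port.
\item[(b).] Almost surely, the following holds for every port $(a,w)$ of every branch $(h,c)$. Given the tree, with probability greater than $q$ the walk from $w$ makes some variable of this branch, at distance at most $\ell$ from $h$, $2L$-active at an integer time.
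\end{itemize}
\end{definition}

The ports of a branch need not lie inside it, and different branches may share ports.

\begin{proposition}\label{prop:relay}
If the walk has positive survival probability, then there are $\Delta$ and $q>0$ such that for every $L$ a relay with parameters $(\Delta,q,L,\ell)$ exists for some $\ell$.
\end{proposition}

By Lemma~\ref{lem:speed}(b), the hypothesis implies that $\T$ is supercritical. In the proof we often \textit{push} a particle along a path whose first site is occupied and whose other sites are empty. This means using the switches of the path in order, after which the last site is occupied.

\subsection{Proof of Proposition~\ref{prop:relay}: the recurrent case}\label{sec:rec}

Say that a walk \textit{recurs} if some site is occupied at arbitrarily large times. Suppose first that, with positive probability, the walk from some switch of $\T$ recurs.

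A walk that recurs almost surely occupies every site at some integer time. Indeed, fix the tree and sites $a_0,a$. Whenever $a_0$ is occupied, consider the occupied site nearest to $a$ on the path from $a_0$ to $a$. With probability bounded below, the clocks push that particle to $a$ and keep it there until the second next integer time, since this involves only finitely many clocks. The conditional Borel--Cantelli lemma gives the claim.

Call a port $(a,w)$ \textit{strong} if it has size at most $\Delta$ and, given the tree, the walk from $w$ recurs with probability greater than $q$. Fix $\Delta$ and $q$ so that $\T$ contains a strong port with positive probability. Such a tree is infinite.

Now let $L$ be given. Call every branch $0$-good. Call a branch $(h,c)$ $(j+1)$-good if it contains a variable at distance exactly $\ell$ from $h$ with at least $2L$ $j$-good branches pointing away from $h$. Let $\pi>0$ be the probability that a branch is infinite.

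Suppose that a branch is $j$-good with probability at least $\pi/2$. Then each variable at distance $\ell$ qualifies independently, with a probability bounded below in terms of $L,\lambda,\pi$. In an infinite branch the number of variables at even distance $\ell$ tends to infinity. So for a large even $\ell$, independent of $j$, a branch is $(j+1)$-good with probability at least $\pi/2$.

These properties decrease with $j$. Call a branch \textit{good} if it is $j$-good for all $j$. This has probability at least $\pi/2$. By local finiteness, a good branch contains a variable $h'$ at distance $\ell$ with at least $2L$ good branches.

Give each good branch at $h$ the strong ports nearest to $h$, if the tree has any. Give the other branches no ports. Almost every infinite tree contains a good branch, so (a) holds. All good branches at $h'$ have the same ports, and a recurrent walk occupies the site of one of them at an integer time. So (b) holds.

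\subsection{Proof of Proposition~\ref{prop:relay}: the transient case}\label{sec:trans}

Suppose now that almost surely no walk from a switch of $\T$ recurs.

\paragraph{Step 1: confined survival.}
Attach an extra equation $c$ to the root $o$ of $\T$, with an arbitrary tree beyond $c$. A walk from a switch of $\T$ is \textit{confined} as long as no ring on an edge of $c$ has found its site occupied. While it is confined, the walk does not depend on what lies beyond $c$. We claim that with positive probability the walk from some switch of $\T$ survives and is confined forever.

For the variable walk, take a walk that survives in $\T$. It occupies $o$ for a finite total time, and with positive probability the clock of $(o,c)$ does not ring during that time.

For the equation walk, take a switch $w$ whose walk survives with positive probability. The tree is infinite and $k\ge3$, so some equation contains two variables $o,o'\ne w$ of degree one. Using $o$ and using $o'$ have the same effect. We may therefore merge their clocks into one clock of rate $2$, whose rings are labeled $o$ or $o'$ by fair coins. The walk uses this clock finitely often. So with positive probability it survives and never uses $o$. An equation attached to $o$ is then never occupied. Moving the root to $o$ by mass transport proves the claim.

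It follows that there are a radius $R_0$, a possible value $S$ of the radius-$R_0$ ball around $o$, and a marked switch $w\in S$ at depth at most $R_0-4$, with the following property. Given that the ball is $S$, the walk from $w$ survives and stays confined with probability $\theta_0>0$, averaged over the rest of the tree. Mark also a site $a\ne o$ of $S$ adjacent to $w$.

Call a branch $(h,c)$ a \textit{gadget} if one variable below $c$ is the root of a subtree whose first $R_0$ levels are a copy of $S$, and the other $k-2$ variables below $c$ have degree one. The images of $(a,w)$ in this copy are the \textit{candidates} of the gadget. Their size is at most a constant $\Delta$ that depends only on $S$ and $k$. Put $q=\theta_0/8$.

\paragraph{Step 2: a surviving walk reaches many candidates at once.}
Given $L$, choose $D$ such that
\begin{equation}\label{eq:bin}
\Pr[\mathrm{Bin}(D,\theta_0/4)\ge2L]\ge3/4 .
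\end{equation}
Run the walk from a candidate while it is confined, revealing the tree only as needed. We perform successive trials. A trial begins when the walk first uses a switch that is deeper than everything revealed by the end of the previous trial (or deeper than $S$, for the first trial). The subtree below this switch is still unrevealed, and its only occupied sites are the children of the switch.

For the equation walk, let $h'$ be the switch itself. For the variable walk, let $h'$ be its first child. The trial \textit{succeeds} if two things happen. First, $h'$ has exactly $D$ child branches, all of them gadgets. Second, until the second next integer time, the only rings on the edges of the switch and of this finite shape are the following ones, in order.
\begin{itemize}
\item[-] In the equation walk, the top equation of each gadget is occupied. Push each of these particles to the site of a candidate.
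\item[-] In the variable walk, $h'$ is occupied. Treat the gadgets one at a time. Use the top equation $c'$ of the gadget from $h'$. Push the particle at the root of the copy of $S$ to the site of a candidate. Then use $c'$ again, from one of its variables of degree one. This restores the particle at $h'$ and leaves the site of the candidate occupied.
\end{itemize}
A successful trial ends at an integer time, with a candidate site occupied in each of the $D$ gadgets. Nothing below their copies of $S$ has been revealed.

Given the past, each trial succeeds with probability bounded below by a positive constant. By Lemma~\ref{lem:speed}(b), a walk that survives and stays confined performs infinitely many trials, so almost surely one succeeds. Choose $\ell$ so large that, with probability at least $2\theta_0/3$, the first success occurs while the walk is confined, with $h'$ within distance $\ell$ of the top variable $h$ of the original gadget.

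\paragraph{Step 3: closing the recursion.}
Call every candidate $0$-good. Call a candidate of a gadget $(h,c)$ $(j+1)$-good if, given the tree, its walk does the following with probability at least $2q$. At some integer time, while still confined, it occupies the sites of $j$-good candidates in $2L$ child branches of one variable of the gadget at distance at most $\ell$ from $h$. This property depends only on the subtree $(h,c)$.

Let $\rho_j$ be the probability that a given candidate of a gadget is $j$-good, and suppose $\rho_j\ge\theta_0/4$. At the first success in Step 2, the $D$ candidates reached are independently $j$-good with probability $\rho_j$. By \eqref{eq:bin}, the probability in the definition has mean at least $\frac23\cdot\frac34\theta_0=\theta_0/2$. Since it lies in $[0,1]$, it is at least $\theta_0/4=2q$ with probability at least $\theta_0/4$. Thus $\rho_{j+1}\ge\theta_0/4$.

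The properties decrease with $j$. Give each gadget as ports its candidates that are $j$-good for all $j$, and give other branches no ports. The bound on $\rho_j$ gives (a). The definition for a given candidate refers to only finitely many other candidates, so it passes to the limit and gives (b). \qed

\subsection{Completing the proof of Theorem~\ref{thm:walk}}\label{sec:finite}

Take a relay with $L\ge80e^{\Delta}/q$. Let $\nu$ be the probability that the root of $\T$ is $2L$-active in some configuration $Bx$ with $x$ of finite support. The definition of a relay and mass transport give $\nu>0$. Choose $\delta\le\nu$ for which Lemma~\ref{lem:links} holds with the parameter $\ell$ of the relay. All further constants are chosen after $\delta$.

We first transfer the relay to $G$. By martingale convergence, it can be approximated by rules that look only at a bounded ball around a variable and give its branches ports inside that ball. Such a rule can be made to agree with the relay at the root with probability arbitrarily close to $1$. By mass transport, the same is true of agreement at all variables within distance $\ell$ of the root. Apply such a rule to $G$, and fix an integer $t$.

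Call a variable $h$ of $G$ \textit{sound} if every port $(a,w)$ of every branch at $h$ has size at most $\Delta$ and has the following property. With probability greater than $q$, the walk from $w$ makes some variable $h'\neq h$ $2L$-active at an integer time less than $t$, where $h'$ is reached from $h$ by a path of length at most $\ell$ that starts with this branch. By Lemma~\ref{lem:speed}(a) and local convergence, we can choose the rule and then $t$ so that whp:
\begin{itemize}
\item[-] all but at most $\delta n/100$ variables are sound;
\item[-] at least $\nu n/2$ variables are $2L$-active in some configuration $Bx$.
\end{itemize}
Fix a graph $G$ with these properties and those of Lemmas~\ref{lem:conc} and~\ref{lem:links}.

Say that a variable is \textit{active in $I$} if it is $L$-active at some integer time of the interval $I$. Let $N(I)$ be the number of such variables. Define
\[
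U(s)=\E\big[N([0,t])\mid s_0=s\big],
\]
and call $s$ \textit{large} if $U(s)\ge\delta n/10$. Large configurations are nonzero.

\begin{claim}
There is $\gamma>0$ such that, if $s_0$ is large, then $s_1$ or $s_{t+1}$ is large with probability at least $1-e^{-\gamma n}$.
\end{claim}

\begin{proof}
Choose a deterministic set $Y$ of sound variables such that the expected number of its members active in $[0,t]$ lies between $\delta n/20$ and $\delta n/20+1$. At the first integer time in $[0,t]$ at which $h\in Y$ is $L$-active, select $L$ of its lit branches by a fixed rule. A selected branch is \textit{successful} if it starts a path of length at most $\ell$ from $h$ to another variable that is active in $[1,2t]$.

A branch selected at time $\sigma$ is successful with conditional probability at least $qe^{-\Delta}$. To see this, take one of its ports $(a,w)$ with $a$ occupied, and condition on the event of Lemma~\ref{lem:coin} during $[\sigma,\sigma+1]$. By linearity, the configuration afterwards is the walk started at $s'$ plus $\xi$ times the walk from $w$. The bit $\xi$ is independent of this pair of walks. With probability greater than $q$, the walk from $w$ makes a suitable variable $2L$-active by time $\sigma+t$. By \eqref{eq:half}, that variable is then $L$-active for at least one value of $\xi$. The total probability is at least $2e^{-\Delta}\cdot q\cdot\frac12$.

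So the expected number of successful branches is at least $Lqe^{-\Delta}\delta n/20\ge4\delta n$. By Lemma~\ref{lem:conc}, except with exponentially small probability, there are more than $3\delta n$ successful branches and at most $\delta n/10$ members of $Y$ are active in $[0,t]$.

Let $X$ consist of these members of $Y$ and all variables active in $[1,2t]$. Every successful branch is $\ell$-linked for $X$. Lemma~\ref{lem:links} forces $|X|>\delta n$, and so $N([1,2t])>0.9\,\delta n$.

Consequently $\E N([j,j+t])\ge0.4\,\delta n$ for $j=1$ or for $j=t+1$. By Lemma~\ref{lem:conc}, $N([j,j+t])<0.3\,\delta n$ has exponentially small probability. If $s_j$ is not large, this event has conditional probability at least $2/3$, by Markov's inequality. Hence $s_j$ is large except with exponentially small probability.
\end{proof}

It remains to check the initial configuration $Bx$. If $h$ is $2L$-active in $Bx_0$, then by \eqref{eq:half} it is $L$-active in $Bx$ or in $B(x+x_0)$. For uniform $x$ it is therefore $L$-active with probability at least $1/2$. So $\E N(\{0\})\ge\nu n/4\ge\delta n/4$. Since $U(s_0)\ge N(\{0\})$, Lemma~\ref{lem:conc} shows that $s_0$ is large except with exponentially small probability.

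Now apply the Claim $\lceil e^{\gamma n/2}\rceil$ times. Each application advances time by at least $1$. A union bound proves the theorem, with a smaller $\gamma$. \qed

\section{Proof of Theorem~\ref{thm:where}}\label{sec:pf2}

In this section ``the walk'' is the equation walk.

\subsection{An embedded branching process: part (a)}

Suppose that a variable $v$ with $d$ child equations has just been flipped for the first time. These equations are occupied, and everything below them is empty. Let $c$ be one of them. Suppose one of its $k-1$ downward edges rings before any of the at most $d+1$ edges at $v$. Then $c$ is still occupied at the first such ring, which flips a child $u$ of $c$ for the first time. Call $u$ an offspring of $v$.

The offspring of $u$ are determined by the subtree of $u$, by its clocks, and by the clock of $(c,u)$ after this moment. So from the first generation on we obtain a Galton--Watson process. With $d\sim\mathrm{Poisson}(\lambda)$, Jensen's inequality bounds its mean by
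\[
\E\,\frac{d(k-1)}{k+d}=\lambda(k-1)\,\E\,\frac1{k+1+d}\ \ge\ \frac{\lambda(k-1)}{k+1+\lambda}.
\]
This exceeds $1$ when $\lambda>(k+1)/(k-2)$. In that case, with positive probability, there are infinitely many flips and the walk survives.

\subsection{Extinction and the space of solutions: part (b)}

Let $\alpha_c\le\alpha<\alpha_s$ and suppose $\theta=0$. Let $P_t$ be the product of the maps $P$ in the proof of Lemma~\ref{lem:dual}, so that $M_t=AP_t$. It fixes $\ker A$ pointwise.

Call $x\in\ker A$ \textit{$K$-local} if its support, together with all adjacent equations, spans a forest with at most $K$ vertices. Fix $\varepsilon<\Sigma/2$, with $\Sigma$ as in \eqref{eq:sigma}. Since $\theta=0$, we can choose $t$ and $K$ so that whp, for some realization of the clocks, $P_te_v$ is a $K$-local kernel vector for all but $\varepsilon n$ variables $v$. As $\ker A=P_t(\ker A)$, the kernel is contained in the span of the $K$-local vectors and at most $\varepsilon n$ other vectors.

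A $K$-local vector vanishes on the variables occurring in $\Phi_J$, for $J\ge K$. Indeed, each equation of its forest has at least two neighbors in the support. As long as some of these equations remain, the remaining forest has a leaf that is a variable, and this variable has degree one in the remaining system. So every round of peeling deletes at least one of these equations.

Hence the restriction of $\ker A$ to the variables of $\Phi_J$ has dimension at most $\varepsilon n$. But this restriction is the whole solution space of the homogeneous system $\Phi_J$. For large $J$, whp that space has dimension at least $\Sigma n/2$. This is a contradiction.

\subsection{A coalescing walk: part (c)}

We bound the walk by a \textit{coalescing walk}, a set-valued version of the one in \cite{IBM}. Its state is a set $W$ of equations. When the edge $(c,v)$ rings and $c\in W$, we remove $c$ from $W$ and add all other equations containing $v$. We say that $c$ \textit{fires} through $v$. With the same clocks and the same start, $W$ contains all sites occupied by the annihilating walk. The process is additive: the walk from a union of sets is the union of their walks.

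Truncate $\T$ after finitely many generations of variables. For a variable $v$ with $d_v$ child equations, consider the coalescing walk on the subtree of $v$, started from these equations. Let $b_v$ be its expected time to become empty when, in addition, all child equations of $v$ are \textit{injected} into $W$ at rate $1$. Thus $b_v$ is finite, and $b_v=0$ if $d_v=0$.

Below, $c$ ranges over the child equations of $v$, and $u$ over their child variables. We write $u\in c$ for the children of $c$. Define
\[
f_v=\prod_c\frac{\sum_{u\in c}f_u}{k+1}\in(0,1],\qquad
\sigma_v=\frac{d_v+\sum_ub_u}{k},\qquad
z_v=\frac{d_v+\sum_ud_ub_u}{k}\ge\sigma_v .
\]
We need two bounds. The first is nearly sharp in typical surroundings. The second holds everywhere, and adapts the product-chain recursion that Bhamidi, Nam, Nguyen and Sly \cite{BNNS} used for the contact process.

\begin{lemma}\label{lem:rec}
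If $z_v<1/2$ then $b_v\le\sigma_v/(1-2z_v)$. In all cases,
\[
b_v\le\frac{d_v}{(k-1)f_v}\prod_u(1+b_u).
\]
\end{lemma}

\begin{proof}
Let $m_c$ be the expected lifetime from $\{c\}$ in the subtree of $v$, without injections, and put $M=\sum_cm_c$. The equation $c$ fires after a time of mean $1/k$, through a uniformly random variable. If it fires through $v$, the remaining lifetime has mean at most $M$.

If it fires through $u$, the process is the union of a walk in the subtree of $u$ and of walks from $\{c\}$, one started each time the former fires through $u$. The former has mean lifetime at most $b_u$, and fires through $u$ at rate at most $d_u$. Hence
\[
km_c\le1+M+\sum_{u\in c}(b_u+d_ub_um_c).
\]
Summing over $c$ gives $M\le\sigma_v+z_vM$. The expected number of injections before extinction is $b_v$, so additivity also gives $b_v\le M+Mb_v$. When $z_v<1/2$ these inequalities yield $b_v\le\sigma_v/(1-z_v-\sigma_v)$, which implies the first bound.

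For the second bound, let $\tau$ be the lifetime of the walk from the child equations of $v$, without injections. By induction on the depth,
\[
\E[e^{-\tau};\ \text{no equation ever fires upward}]\ge f_v .
\]
Indeed, the first firing of $c$ contributes a factor $k/(k+1)$, and goes through a given $u$ with probability $1/k$. Also $\tau$ is at most the sum of the lifetimes in the different branches. So with probability at least $f_v$ the walk dies before any injection or upward firing.

Let $W^u$ be the coalescing walk on the subtree of $u$, started empty, with an injection at \textit{every} ring of the edge above $u$. These chains are independent, and $W^u$ contains the part of $W$ below $u$. The stationary probability that all of them are empty is $\prod_u(1+b_u)^{-1}$.

Divide time into rounds. A round ends at the first moment when all $W^u$ are empty and every $c$ has had a ring on a downward edge since the round began. During a round, the expected time for which all $W^u$ are empty is at most $d_v/(k-1)$. The expected occupation measure of a round is proportional to the stationary distribution \cite[Chapter 2]{AF}. So a round has mean length at most $\frac{d_v}{k-1}\prod_u(1+b_u)$.

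At the start of a round, $W$ consists only of child equations of $v$. With probability at least $f_v$, the walk from all these equations dies before any injection or upward firing. In that case it dies within the round, and so does $W$. Wald's identity gives the second bound.
\end{proof}

Let $\lambda\le1-\varepsilon$. With $d\sim\mathrm{Poisson}(1)$, put
\[
K_1=4/\varepsilon,\qquad K_2=4\,\E\big[d^4(8e^{7+2K_1})^d\big].
\]
We show by induction on the truncation depth that, for $k\ge k_0(\varepsilon)$,
\begin{equation}\label{eq:moments}
\E f_v^{-1}\le1+\varepsilon,\qquad
k^2\,\E[d_v^2b_v^2/f_v]\le K_2,\qquad
k\,\E b_v\le K_1 .
\end{equation}
At depth zero $f_v=1$ and $b_v=0$. Assume that \eqref{eq:moments} holds for the variables $u$, and put $\kappa=(k+1)/(k-1)\le2$.

\textit{First inequality.} By convexity, $(k+1)/\sum_{u\in c}f_u$ is at most $\kappa$ times the average of the $f_u^{-1}$. Hence
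\[
\E f_v^{-1}\le\exp\big(\lambda(\kappa(1+\varepsilon)-1)\big).
\]
This is at most $1+\varepsilon$ for large $k$, because $\varepsilon(1-\varepsilon)<\ln(1+\varepsilon)$.

\textit{Second inequality.} Put $g_u=f_u^{-3/(k-1)}$. The inequality of the means gives $f_v^{-3}\le8^{d_v}\prod_ug_u$. By Lemma~\ref{lem:rec},
\[
k^2d_v^2b_v^2/f_v\le4\,d_v^4\,8^{d_v}\prod_u(1+b_u)^2g_u .
\]
We have $g_u\le1+3/((k-1)f_u)$ and $g_u\le1/f_u$. By Cauchy--Schwarz, $\E[b_u/f_u]\le\sqrt{2K_2}/k$. So for large $k$,
\[
\E[(1+b_u)^2g_u]\le1+\frac6{k-1}+\frac{2K_1}k+\frac{6\sqrt{2K_2}}{k(k-1)}+\frac{K_2}{k^2}
\le1+\frac{7+2K_1}{k-1}.
\]
There are $d_v(k-1)$ independent factors, and $\lambda\le1$. This gives the bound $K_2$.

\textit{Third inequality.} We have $k\,\E\sigma_v\le\lambda(1+K_1)$ and $\E z_v\le(1+\sqrt{K_2})/k$. On the event $z_v\le\varepsilon/4$ we use the first bound of Lemma~\ref{lem:rec}. On its complement we use Cauchy--Schwarz, Markov's inequality and the inequality just proved. For large $k$,
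\[
k\,\E b_v\le\frac{\lambda(1+K_1)}{1-\varepsilon/2}+\Big(K_2\,\frac{4(1+\sqrt{K_2})}{\varepsilon k}\Big)^{1/2}
\le\Big(1-\frac\varepsilon2\Big)(1+K_1)+1\le K_1 .
\]

This proves \eqref{eq:moments}. On every truncation, the annihilating walk from the root is therefore alive at time $t$ with probability at most $K_1/(kt)$. By Lemma~\ref{lem:speed}(a) the same bound holds on $\T$, so $\theta=0$. \qed

\section{Conclusions}

Throughout the satisfiable phase of random $k$-XOR-SAT, whether \WS{} needs exponential time is decided by the survival of a particle system on a tree. Neither the hypothesis nor the proof of the lower bound refers to the geometry of the solution space. For $k\ge4$ the algorithm is already exponential at densities where there is no $2$-core.

Two parts of the picture in \cite{BHW,SM} remain open. The first is that, for fixed $k$, the walk survives exactly above a single density, numerically about $0.33$ for $k=3$. Adding an equation has no evident monotone effect on the walk. The second is that the running time below the transition is linear. Rare dense regions keep particles alive for a long time, so this requires tail estimates that do not follow from our arguments.

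It would also be interesting to find a similar criterion for random $k$-SAT at fixed $k$. There the difference between two trajectories does not evolve on its own, and a replacement for the argument based on \eqref{eq:half} is needed.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:speed}}

(a). In a tree, a chain between two sites at distance $2j$ requires $j$ specified edges to ring in order. Within time $t$ this has probability at most $t^j/j!$. The expected number of sites at distance $2j$ from a typical site is $O((\lambda(k-1))^j)$. The sum over $j$ is finite.

(b). Let $x$ indicate the switches used an odd number of times, counting the initial switch as used once. Then $s=Bx$. Every occupied site has a neighbor in the support of $x$, and using that neighbor shrinks the support. So from every state there is a sequence of moves, inside the current support, that leads to $0$. Hence the walk cannot survive while using only a given finite set of switches, and there are countably many such sets.

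\subsection*{Proof of Lemma~\ref{lem:conc}}

Let $I_z$ indicate that two conditions hold: the ball of radius $2R'+4$ around $z$ has at most $K$ vertices, and no chain during $[0,t]$ leads from distance at least $R'$ to distance at most $R$ from $z$. By Lemma~\ref{lem:speed}(a) and local convergence, we can choose $R'$ and then $K$ so that whp $\E\sum_z(1-I_z)\le\varepsilon n/4$.

Both $I_z$ and $I_zF_z$ depend only on the clocks and initial bits within distance $R'+2$ of $z$. The vertices for which they are not identically zero can therefore be split into $K$ classes, within each of which they are independent. By Hoeffding's inequality, $\sum_zI_z$ and $\sum_zI_zF_z$ are within $\varepsilon n/4$ of their means, except with probability $e^{-\gamma n}$. Finally, $|\sum_zF_z-\sum_zI_zF_z|\le\sum_z(1-I_z)$.

\subsection*{Proof of Lemma~\ref{lem:links}}

Put $\eta=1/(8\ell)$. Any $j$ given edges are present in $G$ with probability at most $(k/n)^j$. For $v\le n/(ek)$, the expected number of subgraphs with $v$ vertices and $\lceil(1+\eta)v\rceil$ edges is thus at most
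\[
\Big(\frac{e(1+\alpha)n}v\Big)^v\Big(\frac{ekv}n\Big)^{(1+\eta)v}=\big(C\,(v/n)^\eta\big)^v ,
\]
where $C$ depends only on $k,\alpha,\ell$. For small $\delta$ the sum over $1\le v\le4\ell\delta n$ tends to $0$, so whp there is no such subgraph.

Suppose that $|X|\le\delta n$ and $X$ has more than $3|X|$ linked branches. Choose $3|X|$ of them, with a path for each. The union of $X$ and these paths has $v\le4\ell|X|$ vertices. In it, the degrees of the vertices of $X$ sum to at least $3|X|$, and all other degrees are at least $2$. So it has at least $v+|X|/2\ge(1+\eta)v$ edges, a contradiction.

\subsection*{Proof of Lemma~\ref{lem:preimage}}

Whp peeling deletes every equation. Assign to each equation a variable that had degree one when the equation was deleted. To solve $Ax=s$, start from $x=0$ and go through the equations in reverse order of deletion, flipping the assigned variable whenever the equation fails. Such a flip affects only that equation and equations deleted in earlier rounds.

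Hence, for every $J$, the weight of $x$ is at most the number of equations within distance $2J$ of an equation of $\Phi_J$ or of the support of $s$.

By local convergence, mass transport and Cauchy--Schwarz, the limiting fraction of equations within distance $2J$ of $\Phi_J$ is at most $C^J\sqrt{p_J}$, for a constant $C=C(k,\alpha)$. Since $p_j\to0$ and $p_{j+1}\le(\lambda p_j)^2$, the sequence $p_J$ decays doubly exponentially. So for some $J$, whp there are at most $\eta n/3$ such equations.

Choose $K$ so that whp at most $\eta n/3$ equations have more than $K$ vertices within distance $4J$. Any other equation within distance $2J$ of the support of $s$ lies in a ball of radius $2J$, centered in that support, that has at most $K$ vertices. There are at most $K\varepsilon n$ such equations. Take $\varepsilon=\eta/(3K)$.

\end{document}
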